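# Replay Stops at Second Order: Minimax Exponents for Fully Decentralized Learning in Smooth Deterministic One-Stage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In deterministic environments, I2Q lets agents learn an optimal joint policy from replay buffers that omit the actions of other agents. With continuous actions the ideal transition is typically never observed, so one would hope to infer it from smoothness. We determine how far this is possible in deterministic one-stage games with at least two agents, a fixed joint action dimension $D$, and a $\beta$-Hölder reward, $\beta>2$, with an interior maximizer. From $T$ i.i.d. episodes of a behavior policy with a smooth positive density, the minimax simple regret is $\Theta(T^{-2/D})$ for every such $\beta$. The tabular I2Q rule attains this rate, whereas a centralized learner attains nearly $T^{-\beta/D}$. We then add $B$ coordinated episodes, $1\le B\le T$, whose joint actions are known to all agents. The minimax regret becomes $T^{-2/D}B^{-(\beta-2)/D}$, up to a factor $T^{o(1)}$. The lower bound holds even if agents see half of the logged action coordinates. The matching algorithm needs no communication.

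## 1 Introduction

In fully decentralized multi-agent reinforcement learning, each agent records states, rewards and its own actions, but not the actions of its teammates. Jiang and Lu [1] showed that such records suffice in deterministic environments. Their method, I2Q, performs Q-learning on the *ideal transition function*, which sends an agent's action to the best next state that its teammates can produce. Their Theorem 4 bounds the value error in terms of the error of the modeled ideal transition function. It leaves open how small this model error can be for a finite buffer.

The simplest model uses the best next state found in the buffer. This looks wasteful when the environment is smooth, since a learner that sees joint actions can interpolate between them. We show that it cannot be improved in rate. In deterministic one-stage games with a fixed smooth behavior policy, derivatives beyond the second are of no worst-case use to a decentralized learner.

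We then measure how much coordination is needed to make those derivatives useful. Suppose the agents can also play $B\le T$ *probes*, episodes whose joint action they all know. For $\beta$-Hölder rewards with an interior maximizer, $\beta>2$, and fixed dimension $D$, the regret is as follows.

| Data | Regret | Source |
|---|---|---|
| $T$ replay episodes with joint actions | $O((\log T/T)^{\beta/D})$ | [9] |
| $B$ probes | $\Theta(B^{-\beta/D})$ | [8] |
| $T$ local replay episodes | $\Theta(T^{-2/D})$ | Theorems 1, 2 |
| $T$ local replay episodes and $B$ probes | $T^{-2/D+o(1)}B^{-(\beta-2)/D}$ | Theorems 2, 3 |

Thus the two kinds of data together are worth about $T^{2/\beta}B^{1-2/\beta}$ centralized samples. For example, take $D=4$, $\beta=6$ and $B=\sqrt T$. Replay alone gives $T^{-1/2}$ and probes alone give $T^{-3/4}$, but together they give $T^{-1+o(1)}$. The reason is that a broad optimum is hit by the buffer, while a smooth function has few places in which to hide a sharp one.

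## 2 Related Work

**Decentralized learning.** Distributed Q-learning [2] and I2Q [1] reach the optimum in deterministic environments, and BQL [3] treats stochastic ones. Jiang and Lu [4] study fixed local datasets. MMQ [5] approximates ideal transitions by sampling and bounds the value error by the error in the best next state. These works do not give minimax rates for continuous actions. Agents with a common reward can imitate a centralized learner by running the same deterministic procedure [6, 7], and we use this observation to implement probes.

**Smooth optimization.** The rates of noiseless global optimization [8], noiseless regression at random points [9] and pure random search [10] are known. Theorem 1 is the random search bound. Refined guarantees [11, 12] depend on the sizes of near-optimal sets across scales. Our search only needs the near-optimal set to be small at the target accuracy. Minimax rates for single-agent Q-iteration with continuous actions appear in [13]. In all of this work the learner observes the entire action.

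**Techniques.** The lower bound uses Hellinger comparison [14] and moment matching, as in [15]. The upper bound uses standard semialgebraic geometry [16] and a form of Vitushkin's covering inequality. Applying this geometry to local Taylor polynomials is an idea of Yomdin [17].

## 3 Method

We first describe the setting and the rate of I2Q. We then give a lower bound for all algorithms. Finally, we construct an algorithm that matches its exponent for every probe budget.

### 3.1 Preliminaries

There are $N\ge2$ agents. Agent $i$ chooses $a_i\in[0,1]^{d_i}$, so the joint action $\boldsymbol a$ lies in $X=[0,1]^D$, where $D=\sum_i d_i$. We number the agents so that $1\le d_1\le D/2$. From a fixed initial state, the environment moves to the terminal state $s'=f(\boldsymbol a)$ and pays $r=s'$. The ideal next state of [1] and the ideal Q-value are then both
$$Q_i(a_i)=\max_{\boldsymbol a_{-i}}f(a_i,\boldsymbol a_{-i}).$$

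Fix $\beta>2$ and let $n=\lceil\beta\rceil-1$. The class $\mathcal F_\beta$ consists of the functions $f$ on $X$ such that:

- all partial derivatives of order at most $n$ are bounded by 1;
- those of order $n$ are $(\beta-n)$-Hölder with constant 1;
- the maximum $f^*$ is attained at some $\boldsymbol a^*\in[1/4,3/4]^D$.

The joint actions $\boldsymbol a^1,\dots,\boldsymbol a^T$ are i.i.d. with a fixed positive $C^\infty$ density on $X$. Independent uniform or truncated Gaussian exploration is an example. Agent $i$ stores $\mathcal D_i=(a_i^t,f(\boldsymbol a^t))_{t\le T}$.

The agents may then play $B$ probes. The joint action of a probe is a function of the rewards seen so far and of shared randomness, so every agent can compute it. Finally, each agent outputs $\hat a_i$ from its own information. The minimax simple regret is
$$\mathcal R(T,B)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_\beta}\mathbb E\,[f^*-f(\hat{\boldsymbol a})].$$

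We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Constants $c,C>0$ may change between lines. They depend on $D$, $\beta$, the behavior density and, in the upper bound, the slack $\delta$ of Theorem 3.

When the neighboring state set of I2Q is read from $\mathcal D_i$, the greedy action is the agent's own action in the best logged episode. Breaking ties by the earliest episode, as in [2], makes all agents select the same one. We call this the *tabular I2Q rule*.

**Theorem 1.** *The tabular I2Q rule has expected regret at most $CT^{-2/D}$ on $\mathcal F_\beta$.*

*Proof.* Since $\nabla f(\boldsymbol a^*)=0$, the regret is at most $C\min_t|\boldsymbol a^t-\boldsymbol a^*|^2$. The minimum distance exceeds $s$ with probability at most $\exp(-cTs^D)$. Integrating this tail gives the bound. $\square$

*Can a better model of the ideal transition function use the remaining smoothness?*

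### 3.2 The Limit of Replay

We prove the lower bound for an agent with more information than the setting provides.

**Theorem 2.** *Let $1\le B\le T$. Suppose the buffer of agent 1 contains the rewards and a fixed set of at most $D/2$ action coordinates, including its own. Suppose the agent may also evaluate $f$ at $B$ joint actions, chosen adaptively from everything it knows. For every randomized rule, there is an $f\in\mathcal F_\beta$ with a unique maximizer such that*
$$\mathbb E\,[f^*-Q_1(\hat a_1)]\ \ge\ c\,T^{-2/D}B^{-(\beta-2)/D}.$$

*Proof.* See Appendix A. $\square$

This agent can simulate the probes, and $f(\hat{\boldsymbol a})\le Q_1(\hat a_1)$. Hence the bound applies to $\mathcal R(T,B)$. Taking $B=1$ and using Theorem 1, we obtain
$$\mathcal R(T,0)=\Theta(T^{-2/D})\qquad\text{for every }\beta>2.$$
Acting greedily on an estimate of $Q_1$ loses at most twice its uniform error. So the same lower bound, with half the constant, holds for the model error in Theorem 4 of [1].

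The construction raises one peak of $f$ and adjusts other peaks so that the reward distribution barely changes. The agent could still detect the change by pooling episodes over the coordinates that it sees. We prevent this with nearly flat regions whose rewards mask the change, except very close to the peak.

### 3.3 Replay with Probes

*How should probes be spent, given that the buffer already finds broad optima?* We classify possible optima by their widths and search only for narrow ones. Hessian eigenvalues are inadequate as a measure of width, because a very smooth function can have curved and degenerate peaks. We instead measure how far a maximizer can move under small changes of its Taylor polynomial.

A set has *format* at most $F$ if it is defined by a first-order formula over $(\mathbb R,+,\times,<)$ of length at most $F$, where each real constant counts as one symbol. For $I\subseteq\{1,\dots,D\}$, let $x_I$ denote the coordinates of $x$ in $I$.

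**Lemma 1.** *For all $F,D,e$ there is $C_0\ge1$ such that, for each $\rho\in\{1/2,1/3,\dots\}$, some $\Lambda\ge1$ has the following property. Let $\mathcal A\subseteq[0,1]^D\times[-1,1]^e$ have format at most $F$, and let $1\le j\le D$. Suppose its projection to $[0,1]^D$ meets more than $C_0\rho^{-(j-1)}$ closed grid cubes of side $\rho$. Then there are a set $I$ of size $j$, a cube in $\mathbb R^I$ of radius $1/\Lambda$, and a map $\sigma$ from this cube into $\mathcal A$ that is $\Lambda$-Lipschitz in $\|\cdot\|$ and satisfies $\sigma(z)_I=z$.*

*Proof.* See Appendix A. $\square$

**Local models.** Let $\mathcal P$ be the polynomials on $\mathbb R^D$ of degree at most $n$. For a cube $K=x_K+[0,h]^D\subseteq X$, let $P_K\in\mathcal P$ interpolate $f$ on a rescaled copy of a fixed unisolvent set. This takes $\dim\mathcal P$ probes.

For a constant $A$, call a pair $(x,p)\in X\times\mathcal P$ *consistent with $K$* if $x\in K$ and all coefficients of
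$$y\longmapsto (p-P_K)(x_K+hy)/(Ah^\beta)\tag{1}$$
lie in $[-1,1]$. Let $p^*$ be the degree-$n$ Taylor polynomial of $f$ at $\boldsymbol a^*$, and put $\xi^*=(\boldsymbol a^*,p^*)$. By Taylor's theorem and linearity of interpolation, a large enough $A=A(D,\beta)$ ensures that $|f-P_K|\le Ah^\beta$ on $K$, and that $\xi^*$ is consistent with every $K$ containing $\boldsymbol a^*$.

**Candidates.** The constants $\rho$ and $\Lambda$ are fixed below. Let $h_*=\varepsilon^{1/\beta}$, where the target accuracy $\varepsilon$ is small enough that $\sqrt\varepsilon\le h_*/\Lambda$ and $(D+1)h_*\le1/4$. Let $\Xi_{D+1}$ be the set of pairs $(x,p)$ with
$$p(y)\le p(x)+A\varepsilon\ \text{ for }\|y-x\|\le h_*,\qquad p(y)\ge p(x)-A\varepsilon\ \text{ for }\|y-x\|\le\sqrt\varepsilon.\tag{2}$$
After enlarging $A$, we have $\xi^*\in\Xi_{D+1}$. The first inequality follows from maximality and Taylor's theorem. The second uses $\nabla f(\boldsymbol a^*)=0$.

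For a set $S$ of pairs, define $\operatorname{Move}_j(S,\ell)$ as follows. A pair $(x,p)\in S$ belongs to it if there is a set $I$ of size $j$ such that, for every $z$ with $\|z-x_I\|\le\ell$, some $(x',p')\in S$ satisfies
$$\begin{gathered}x'_I=z,\qquad \|x'-x\|\le\Lambda\ell,\\ |(p-p')(y)-(p-p')(x)|\le\varepsilon\quad\text{whenever }\|y-x\|\le(D+1)\Lambda\ell.\end{gathered}\tag{3}$$
In words, the candidate can move a distance $\ell$ in $j$ directions while its polynomial stays nearly the same.

**Profiles.** Let $\mathcal L=\{2^s\sqrt\varepsilon:s=0,1,\dots\}\cap(0,h_*/\Lambda]$. A *profile* $\boldsymbol\ell$ is a sequence $\ell_1\ge\dots\ge\ell_D\ge\ell_{D+1}=\sqrt\varepsilon$ in $\mathcal L$. Its *volume* is $v(\boldsymbol\ell)=\ell_1\cdots\ell_D$. For $j=D,\dots,1$, set
$$\Xi_j=\begin{cases}\Xi_{j+1}&\text{if }\ell_j=\ell_{j+1},\\ \operatorname{Move}_j(\Xi_{j+1},\ell_j)&\text{otherwise.}\end{cases}$$
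The candidates with this profile are
$$\Gamma_{\boldsymbol\ell}=\Xi_1\setminus\bigcup_{j\le D:\ 2\ell_j\in\mathcal L}\operatorname{Move}_j(\Xi_{j+1},2\ell_j).\tag{4}$$

The pair $\xi^*$ lies in some $\Gamma_{\boldsymbol\ell}$. To see this, choose $\ell_D,\dots,\ell_1$ in turn. Take $\ell_j$ to be the largest $\ell\in\mathcal L$ with $\ell>\ell_{j+1}$ and $\xi^*\in\operatorname{Move}_j(\Xi_{j+1},\ell)$, or $\ell_j=\ell_{j+1}$ if there is none.

The definitions have only $D$ levels of nesting, and $\varepsilon,h_*,\Lambda,\boldsymbol\ell,K,P_K$ enter only through real constants. So the pairs of $\Gamma_{\boldsymbol\ell}$ consistent with $K$, and their affine rescalings, have format bounded in terms of $D$ and $\beta$ alone. This fixes $C_0$ in Lemma 1. Given $\theta>0$, we then choose $\rho$ with $C_0\le\rho^{-\theta}$, and finally take $\Lambda$ from Lemma 1. The constants in the next two lemmas may depend on $\theta$.

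---

**Algorithm 1.** Replay with probes for each agent $i$, with parameters $\varepsilon$ and $V$

1. For each profile $\boldsymbol\ell$ with $v(\boldsymbol\ell)\le V$, run Search$(X,\boldsymbol\ell)$.
2. Output agent $i$'s action in the earliest episode of highest reward, among the buffer and the probes.

Search$(K,\boldsymbol\ell)$, for a cube $K$ of side $h$:

1. Probe the interpolation points of $K$ and compute $P_K$.
2. If $h\le h_*$, probe the lexicographically first maximizer of $P_K$ on $K$ and return.
3. Otherwise, split $K$ into closed cubes of side $\rho h$. Recurse on each one that contains the point $x$ of some $(x,p)\in\Gamma_{\boldsymbol\ell}$ consistent with $K$.

---

Profiles and cubes are processed in a fixed order. All agents therefore compute the same probes without communicating.

**Lemma 2.** *If $\xi^*\in\Gamma_{\boldsymbol\ell}$, then $\operatorname{vol}\{f\ge f^*-C\varepsilon\}\ge c\,v(\boldsymbol\ell)$.*

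**Lemma 3.** *For every $f\in\mathcal F_\beta$ and every profile, Search$(X,\boldsymbol\ell)$ uses at most*
$$C\varepsilon^{-\theta}\log(1/\varepsilon)\,\big(v(\boldsymbol\ell)\,\varepsilon^{-D/2}\big)^{2/(\beta-2)}$$
*probes. If $\xi^*\in\Gamma_{\boldsymbol\ell}$, one of them has reward at least $f^*-2A\varepsilon$.*

Both lemmas are proved in Appendix A. Together they give the upper bound.

**Theorem 3.** *For every $\delta>0$ there is $C$ such that, for all $1\le B\le T$,*
$$\mathcal R(T,B)\le C\,T^{-2/D+\delta}B^{-(\beta-2)/D}.$$

*Proof.* We may assume that $\delta<1/D$ and that $T$ exceeds a constant. Run Algorithm 1 with
$$\varepsilon=T^{-2/D+\delta}B^{-(\beta-2)/D},\qquad V=T^{-1+\delta D/4}.$$
Then $T^{-\beta/D}\le\varepsilon\le T^{-1/D}$ and $V\varepsilon^{-D/2}=T^{-\delta D/4}B^{(\beta-2)/2}$. There are $O(\log^DT)$ profiles. By Lemma 3, the total number of probes is at most
$$CB\,(\log T)^{D+1}\,T^{\theta\beta/D-\delta D/(2(\beta-2))}.$$
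Choose $\theta$ to make the exponent of $T$ negative. The total is then at most $B$ for large $T$.

Take a profile with $\xi^*\in\Gamma_{\boldsymbol\ell}$. If $v(\boldsymbol\ell)\le V$, Lemma 3 gives a $2A\varepsilon$-optimal probe. Otherwise, by Lemma 2, the buffer contains a $C\varepsilon$-optimal episode except with probability $\exp(-cT^{\delta D/4})$. This probability is $O(\varepsilon)$, and the regret never exceeds 2. $\square$

### 3.4 Assumptions

The games in Theorem 2 are deterministic and have a unique optimal joint action, so they satisfy both assumptions of I2Q. The lower bound passes to any class of MDPs that contains them. It covers every way of processing the buffer, including neural transition models. The upper bounds are for one-stage games and do not need uniqueness.

The behavior policy is fixed and has a smooth density. Theorem 2 does not cover exploration on a finite set of actions, or data collected by policies that adapt to the agents' private histories, as in online training of I2Q. It limits what can be inferred from a given buffer and additional known joint actions.

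The dimension is fixed and the rewards are exact. Algorithm 1 relies on quantifier elimination and its constants are large, so we make no claim of practical efficiency.

## 4 Closing Remarks

For smooth deterministic one-stage games with an interior optimum and a fixed smooth behavior policy, taking the best logged transition is minimax optimal in rate. Further smoothness becomes useful when the agents also play known joint actions, and $B\le T$ such episodes reduce the regret by $B^{(\beta-2)/D}$, up to $T^{o(1)}$. It remains open whether this last factor can be removed, and what the rate is when every agent sees more than half of the action coordinates.

## A Proof

### Proof of Theorem 2

Let $d$ be the number of visible coordinates, and let $m=D-d\ge d$. Order the visible coordinates first, beginning with one that agent 1 controls.

The successive conditional distribution functions of the behavior density define a smooth triangular diffeomorphism $\Psi$ of $X$, the Knothe–Rosenblatt map. It makes the behavior uniform and changes Hölder norms by a bounded factor. It also preserves the information in the first coordinate and in the first $d$ coordinates. We may therefore assume uniform behavior, provided that we place the maximizer in a fixed cube $X_0\subseteq\Psi([1/4,3/4]^D)$.

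For finite measures, write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Adding a common measure does not increase $H^2$. For probability measures, $\mathrm{TV}(\mu^{\otimes T},\nu^{\otimes T})\le\sqrt{TH^2(\mu,\nu)}$ [14].

**Step 1: two functions with different maxima.** Write $u\in\mathbb R^d$ for the visible variables and $y\in\mathbb R^m$ for the hidden ones. Fix an even integer $q\ge2\beta$. In $\mathbb R^m$, choose $2^{m-1}$ closed unit balls with centers $y_j$ and two closed unit cubes, all pairwise disjoint. In each cube, let $z\in[0,1]$ be the first coordinate measured from its corner.

Take a smooth $\Phi\le0$ on $\mathbb R^D$ that equals $-1$ outside a compact subset of some cube $(-L,L)^D$ and that satisfies, for $|u|\le1$,
$$\Phi(u,y)+|u|^2=\begin{cases}-|y-y_j|^2&\text{on ball }j,\\ -z^q&\text{on the first cube},\\ |u|^2z^q/2&\text{on the second cube.}\end{cases}$$
Each formula gives $\Phi\le0$ on a neighborhood of its domain, so a partition of unity provides such a function.

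Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/3]$ and to 0 on $[2/3,\infty)$. Let $(k^1_j)_j$ list the Hamming weights of the strings in $\{0,1\}^m$ whose weight has the parity of $m$. Let $(k^0_j)_j$ list those of the other strings. For small $\eta>0$ and $b\in\{0,1\}$, put
$$\tau(u)=\eta\,\omega(|u|^2\eta^{-2/\beta}),\qquad \phi_b(u,y)=\Phi(u,y)+\tau(u)\sum_jk^b_j\,\omega(|y-y_j|^2).$$
The function $\tau$ has height $\eta$ and width $\eta^{1/\beta}$, so both $\phi_b$ have $\beta$-Hölder norm bounded independently of $\eta$. We have $\max\phi_0=(m-1)\eta$ and $\max\phi_1=m\eta$, and the latter is attained at exactly one point.

**Step 2: their visible laws are close.** Let $\mu_b$ be the image of Lebesgue measure on $[-L,L]^D$ under $(u,y)\mapsto(u,\phi_b+|u|^2)$. We claim that
$$H^2(\mu_0,\mu_1)\le C\eta^{D/2}.\tag{5}$$

For small $t\ge0$, let $g_t$ be the density of the image of Lebesgue measure on the unit ball under $y\mapsto-|y|^2+t\omega(|y|^2)$. It is supported on $[-1,t]$ and equals $c_m(t-v)^{m/2-1}$ for $-1/4\le v<t$. For $-1\le v\le-1/4$ it is smooth in $(t,v)$, with bounded derivatives.

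Fix $u$ and write $\tau=\tau(u)$. Up to sign, the difference of the two slice measures has density
$$\Delta(v)=\sum_{k=0}^m(-1)^k\binom mk g_{k\tau}(v).$$
This is an $m$-th finite difference in $t$, and it vanishes outside $[-1,m\eta]$. On $[-1,-\eta]$, bounding $\partial_t^mg_t$ gives
$$|\Delta(v)|\le C\eta^m|v|^{-m/2-1}.$$
On $[-\eta,m\eta]$, we use
$$|\Delta(v)|\le C\sum_k(k\tau-v)^{m/2-1}\mathbf 1_{v<k\tau}.$$
Integrating these two bounds yields, for each fixed $0\le\gamma<1$,
$$\int|\Delta(v)|^{1+\gamma}|v|^{\gamma(1-1/q)}\,dv\le C\eta^{m(1+\gamma)/2-\gamma/q}.\tag{6}$$
The singularities are integrable even for $m=1$, because $\gamma<1$. We now distinguish three ranges of $u$.

- If $|u|^2\le2m\eta$, bound the squared Hellinger distance of the slices by $\int|\Delta|$. By (6) with $\gamma=0$, these slices contribute at most $C\eta^{d/2+m/2}$ in total.

- If $|u|\ge\eta^{1/\beta}$, the slices coincide.

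- Otherwise, the two cubes give both slices a density of at least $|v|^{1/q-1}/q$ on $[-1,|u|^2/2]$. This interval contains the support of $\Delta$. For numbers $s,s'\ge g>0$,
$$(\sqrt s-\sqrt{s'})^2\le\min\{|s-s'|,\ |s-s'|^2/g\}\le|s-s'|^{1+\gamma}g^{-\gamma}.$$
The singular parts of the slices coincide. So (6) bounds the total contribution of this range by $C\eta^{d/\beta+m(1+\gamma)/2-\gamma/q}$.

In the last range take $\gamma=1-1/\beta$. Since $m\ge d$ and $q\ge2\beta$,
$$\frac d\beta+\frac{m\gamma}2-\frac\gamma q\ \ge\ \frac d2+\frac{d-1}{2\beta}\ \ge\ \frac d2.$$
This proves (5).

**Step 3: hiding the higher maximum.** Let $M=\lceil4B^{1/D}\rceil$, and divide $X_0$ into $M^D$ half-open cells of side $w\asymp1/M$. Define $f_0$ to be zero outside $X_0$ and
$$f_0(\boldsymbol a)=c_0w^\beta\big[1+\phi_0\big(2L(\boldsymbol a-x)/w\big)\big]$$
on the cell with center $x$. For each cell $J$, define $f_J$ by using $\phi_1$ in place of $\phi_0$ on $J$. For a small constant $c_0$, every $f_J$ belongs to the class and has a unique maximizer.

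By (5), the laws of one visible episode under $f_0$ and $f_J$ have squared Hellinger distance at most $Cw^D\eta^{D/2}$. Choose $\eta=c_1(Tw^D)^{-2/D}$. Since $B\le T$, we have $Tw^D\ge c$. A small constant $c_1$ therefore makes $\eta$ small enough for Steps 1 and 2, and puts the two buffer laws within total variation $1/4$.

Draw $J$ uniformly. Couple the runs on $f_0$ and $f_J$ so that they use the same internal randomness and have equal buffers with probability at least $3/4$. On that event, they agree unless the run on $f_0$ evaluates a point of $J$.

The run on $f_0$ is independent of $J$. It evaluates a point of $J$ with probability at most $B/M^D\le1/4$. The first coordinate of its output lies in the projection of $J$ with probability at most $1/M\le1/4$.

Hence, with probability at least $1/4$, the first coordinate of the output on $f_J$ misses the projection of $J$. In that case $f_J^*-Q_1(\hat a_1)\ge c_0w^\beta\eta$. For some $J$, the expected loss is thus at least
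$$c\,w^{\beta-2}T^{-2/D}\ \ge\ c\,T^{-2/D}B^{-(\beta-2)/D}.\qquad\square$$

### Proof of Lemma 1

We use the following standard facts about semialgebraic families [16]. A set of bounded format has boundedly many connected components, and its boundary has measure zero. Each of its coordinate projections admits a section of bounded format. A semialgebraic map is $C^1$ near almost every point of its domain. Constants in this proof depend only on $F,D,e$.

We first show that the number of $\rho$-grid cubes meeting a set $Y\subseteq[0,1]^D$ of bounded format is at most
$$C\sum_{I\subseteq\{1,\dots,D\}}\rho^{-|I|}\operatorname{vol}(Y_I),\tag{7}$$
where $Y_I$ is the coordinate projection and $\operatorname{vol}(Y_\emptyset)=1$.

Replace $Y$ by its closure, which leaves these volumes unchanged, and shift the grid uniformly at random. For each closed cube meeting $Y$, choose a face of least dimension that meets $Y$. The intersection is compact and lies in the relative interior of that face. It therefore contains a whole component of the intersection of $Y$ with the affine hull of the face. Each such component is chosen by at most $2^D$ cubes.

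The expected number of grid flats $\{x_I=\text{const}\}$ meeting $Y$ is $\rho^{-|I|}\operatorname{vol}(Y_I)$, and each carries boundedly many components. A shifted cube meets at most $3^D$ original cubes. This proves (7).

Now let $Y$ be the projection of $\mathcal A$. The terms of (7) with $|I|<j$ sum to $O(\rho^{-(j-1)})$. If $C_0$ is large, the hypothesis therefore forces $\operatorname{vol}(Y_I)\ge\rho^D$ for some $|I|\ge j$. Dropping coordinates inside a unit cube cannot decrease this volume, so we may take $|I|=j$.

Choose a section $\sigma:Y_I\to\mathcal A$ of bounded format. Along an axis-parallel line, each coordinate of $\sigma$ takes any given value with nonzero derivative only boundedly often, because such points are isolated in the level set. Since $\sigma$ is bounded, change of variables and Fubini's theorem give $\int\|\partial_k\sigma\|\le C$ for every $k\in I$.

By Markov's inequality, there is an open set $U\subseteq Y_I$ of bounded format and volume at least $\rho^D/2$ on which $\sigma$ is $C^1$, with partial derivatives smaller than $C\rho^{-D}$. Apply (7), in dimension $j$, to the null set $\partial U$. The grid cubes of side $s$ that meet $\partial U$ have total volume $O(s)$. For $s$ a small multiple of $\rho^D$, some grid cube therefore meets $U$ but not $\partial U$, and so lies in $U$. Restricting $\sigma$ to this cube proves the lemma with $\Lambda=C\rho^{-D}$. $\square$

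### Proof of Lemma 2

Put $v_{D+1}=\ell_{D+1}^D$ and $v_j=(\ell_j/\ell_{j+1})^jv_{j+1}$, so that $v_1=v(\boldsymbol\ell)$. We prove the following claim by downward induction on $j$.

> For every $(x,p)\in\Xi_j$, there is a set of volume at least $cv_j$, within $\|\cdot\|$-distance $(D+2-j)\Lambda\ell_j$ of $x$, on which $p\ge p(x)-C\varepsilon$.

For $j=D+1$, this is the second inequality in (2). If $\ell_j=\ell_{j+1}$, the inductive step is immediate.

Otherwise, take $I$ from the definition of $\operatorname{Move}_j$. Choose at least $c(\ell_j/\ell_{j+1})^j$ points $z$ within distance $\ell_j$ of $x_I$, at mutual distance at least $3D\Lambda\ell_{j+1}$. Each has a pair $(x',p')\in\Xi_{j+1}$ satisfying (3).

The sets that the induction assigns to these pairs lie within $D\Lambda\ell_{j+1}$ of their points $x'$, so they are disjoint. Their union has volume at least $cv_j$ and lies within $(D+2-j)\Lambda\ell_j$ of $x$. For $y$ in the set assigned to $(x',p')$,
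$$p(y)-p(x)\ \ge\ p'(y)-p'(x)-\varepsilon\ \ge\ \big(p'(x')-C\varepsilon\big)-\big(p'(x')+A\varepsilon\big)-\varepsilon.$$
The first step is (3). The second uses the induction hypothesis and (2), which applies because $\|x-x'\|\le\Lambda\ell_j\le h_*$. This proves the claim.

Apply the claim with $j=1$ to $\xi^*$. The resulting set lies within $(D+1)h_*\le1/4$ of $\boldsymbol a^*$, and hence in $X$. On this set $|f-p^*|\le C\varepsilon$, which gives the lemma. $\square$

### Proof of Lemma 3

For a constant $C_1\ge4$ chosen below, define
$$w_j=\Big(\frac{\varepsilon}{C_1\Lambda^2\ell_j^2}\Big)^{1/(\beta-2)},\qquad\text{so that}\quad w_1\le\dots\le w_D\le1.$$
We claim that a cube $K$ of side $h$ with $h_*<h\le w_j$ has at most $C_0\rho^{-(j-1)}$ children in the search.

The inequality $h_*<w_j$ gives $2\Lambda\ell_j<h_*$, so $2\ell_j\in\mathcal L$. Represent each $(x,p)\in\Gamma_{\boldsymbol\ell}$ consistent with $K$ by $(x-x_K)/h$ and the coefficients of (1). If the claim fails, Lemma 1 gives a Lipschitz section of this set over a $j$-dimensional cube. Let $(x,p)$ be the pair at its center.

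Since $2\ell_j/h\le1/\Lambda$, every $z$ with $\|z-x_I\|\le2\ell_j$ has a pair $(x',p')\in\Gamma_{\boldsymbol\ell}\subseteq\Xi_{j+1}$ with $x'_I=z$ and $\|x'-x\|\le2\Lambda\ell_j$. The coefficients of (1) for $p$ and $p'$ differ by at most $2\Lambda\ell_j/h$.

Suppose $\|y-x\|\le2(D+1)\Lambda\ell_j$. Then $(y-x_K)/h$ has norm at most $D+2$. On this bounded region, the gradient of a polynomial in $\mathcal P$ is at most a constant times its largest coefficient in absolute value. For a suitable $C_1=C_1(D,\beta)$, it follows that
$$|(p-p')(y)-(p-p')(x)|\le C_1h^\beta(\Lambda\ell_j/h)^2\le\varepsilon.$$
Thus $(x,p)\in\operatorname{Move}_j(\Xi_{j+1},2\ell_j)$, contradicting (4). The claim follows.

Consequently, every internal node of side $h$ has at most $C_0\rho^{-\#\{j:\,w_j<h\}}$ children. When $h>w_D$, this is implied by the trivial bound $\rho^{-D}$.

Let $s_*$ be the least integer with $\rho^{s_*}\le h_*$. Then $s_*=O(\log(1/\varepsilon))$ and $C_0^{s_*}\le(\rho h_*)^{-\theta}\le C\varepsilon^{-\theta}$. Multiplying the bounds over the levels, the number of nodes is at most
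$$(s_*+1)\,C_0^{s_*}\prod_{j=1}^D\frac1{\rho w_j}\ \le\ C\varepsilon^{-\theta}\log(1/\varepsilon)\,\big(v(\boldsymbol\ell)\,\varepsilon^{-D/2}\big)^{2/(\beta-2)}.$$
Each node uses a bounded number of probes.

Finally, suppose $\xi^*\in\Gamma_{\boldsymbol\ell}$. This pair is consistent with every cube containing $\boldsymbol a^*$, so the search reaches a leaf $K$ that contains $\boldsymbol a^*$ and has side at most $h_*$. There $|f-P_K|\le A\varepsilon$, so the probed maximizer of $P_K$ has reward at least $f^*-2A\varepsilon$. $\square$
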